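\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Event-triggered flocking of Lagrangian systems: upper and lower bounds on the number of broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often Lagrangian agents with unknown inertia matrices must transmit their velocities in order to flock under a potential-based control law with sample-and-hold velocity coupling. The graph is fixed, undirected and connected, relative positions are sensed continuously, and transmissions are instantaneous. For proportional gains and radially unbounded potentials, we give a distributed trigger that keeps the group cohesive, separates neighbours, and aligns their velocities asymptotically to within $a$ using $O(a^{-9}\ln^{12}(1/a))$ events in total. Exact alignment is obtained with a number of events that grows as slowly in time as one wishes. We then prove two limitations of all deterministic triggers that do not know the inertia matrices. In dimension at least two, exact alignment cannot be guaranteed together with a positive minimum inter-event time. In dimension at least three, the exponent $9$ is optimal in the worst case.
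\end{abstract}

\begin{IEEEkeywords}
Event-triggered control, flocking, Lagrangian systems, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{group} of birds or robots moves as a flock when its members stay together, do not collide and match their velocities. These are the rules of cohesion, separation and alignment of Reynolds \cite{reynolds}. The standard way to enforce them is to add a velocity consensus term to the gradient of an inter-agent potential \cite{tanner,olfati}. For Euler-Lagrange agents, adaptive versions of this design are available when relative velocities are known at all times \cite{ghapani}.

Event-triggered control replaces this continuous exchange by isolated messages. In Euler-Lagrange networks it has been applied to consensus \cite{liu,wei} and to formation tracking \cite{viel}. The work closest to ours is that of Aranda-Escol\'astico, Colombo and Guinaldo \cite{acg}. Their agents sense relative positions and broadcast velocity samples, and neither the coupling nor the trigger uses the inertia matrices. Their main theorem asserts velocity alignment and collision avoidance between neighbours. It does not bound the number of events, and the accompanying estimate of the inter-event times is proportional to the sampling error, so it is not uniform.

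Uniform positive inter-event times are known for other classes, such as single integrators \cite{berneburg} and strictly passive agents \cite{depersis}. These results do not cover undamped Lagrangian agents. On the negative side, small disturbances destroy the minimum inter-event time of several common triggers \cite{borgers}, and worst-case disturbances limit what any trigger can gain in linear $h_\infty$ control \cite{antunes}. We are not aware of a result that determines how much communication the flocking law of \cite{acg} needs.

The main contribution of this paper is an answer to this question. We keep the agents, the sensing and the control law of \cite{acg}, and change only the triggering mechanism.
\begin{itemize}
\item For proportional gains, the new trigger gives alignment and separation of neighbours without Zeno behaviour. If the potentials are also radially unbounded, it gives cohesion, and accuracy $a$ costs $O(a^{-9}\ln^{12}(1/a))$ events over the whole infinite horizon. Exact alignment then costs $o(g(t))$ events up to time $t$, for any prescribed $g$ increasing to infinity (Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse}).
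\item In dimension $d\geq2$, every deterministic model-free trigger that guarantees exact alignment must, on some plant, send arbitrarily many messages in arbitrarily short intervals (Theorem~\ref{thm:burst}).
\item In dimension $d\geq3$, every deterministic model-free trigger needs a number of broadcasts of order $a^{-9}$ to guarantee accuracy $a$ on a class of plants with fixed inertia and Coriolis bounds (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients are borrowed. The energy function is that of \cite{tanner,acg}. Decaying thresholds appear in \cite{seyboth}, and accounting for the energy injected by a sampled controller is the idea behind time-domain passivity control \cite{hannaford}. The lower bounds use an adversary in the spirit of \cite{nemirovski}, and an extra coordinate that turns forces into inertia, as in \cite{eisenhart}.

Section~\ref{sec:back} states the model and the problem. Section~\ref{sec:design} presents the trigger and its analysis, and Section~\ref{sec:limits} proves the lower bounds. An example is given in Section~\ref{sec:example}.

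\section{Background and problem formulation}\label{sec:back}

\subsection{Graph theory}

Let $\mathbb G=(\mathcal N,\mathcal E)$ be a fixed, undirected and connected graph with $\mathcal N=\{1,\dots,s\}$, $s\geq2$. The neighbours of node $i$ form the set $\mathcal N_i$. Agent $i$ has position $q_i\in\R^d$. We orient each edge $e=\{i,j\}$ arbitrarily and write
\[
z_e=q_i-q_j,\qquad w_e=\dot q_i-\dot q_j .
\]

\subsection{Agent dynamics}

As in \cite{acg}, conservative forces are absent or compensated, so that
\begin{equation}\label{eq:EL}
\mathbf M_i(q_i)\ddot q_i+\mathbf C_i(q_i,\dot q_i)\dot q_i=\mathbf F_i .
\end{equation}
The inertia matrix $\mathbf M_i$ is symmetric and has a locally Lipschitz derivative, and $\mathbf C_i$ is formed from its Christoffel symbols. We call the family $(\mathbf M_i)_{i\in\mathcal N}$ a \textit{plant}. The following properties are standard.
\begin{enumerate}
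\item[(P1)] $\underline m I\leq\mathbf M_i\leq\overline m I$ for constants $\underline m,\overline m>0$.
\item[(P2)] $\dot{\mathbf M}_i-2\mathbf C_i$ is skew-symmetric.
\item[(P3)] $\|\mathbf C_i(q_i,\dot q_i)\|\leq\zeta\|\dot q_i\|$ for a constant $\zeta$.
\item[(P4)] $\frac{d}{dt}\mathbf C_i\in L^\infty$ whenever $\dot q_i,\ddot q_i\in L^\infty$.
\end{enumerate}
Our design needs only (P1)--(P3). The plants built for the lower bounds have all four properties.

\subsection{Problem formulation}

The agents start at a common time $t=0$, with $z_e(0)\neq0$ on every edge, and have the following capabilities.
\begin{enumerate}
\item[(A1)] Each agent continuously measures its own velocity and the relative positions of its neighbours.
\item[(A2)] Each agent can broadcast its current velocity to its neighbours, without delay or loss. All agents do so at $t=0$.
\end{enumerate}
Each edge $e=\{i,j\}$ carries a smooth potential $V_e=V_{ij}:(0,\infty)\to[0,\infty)$ with two properties.
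\begin{enumerate}
\item[(V1)] $V_e(r)\to\infty$ as $r\to0$.
\item[(V2)] Either $V_e'$ is bounded on $[1,\infty)$, as in \cite{acg}, or $V_e$ is \textit{radially unbounded}, that is, $V_e(r)\to\infty$ as $r\to\infty$.
\end{enumerate}
In both cases $V_e'$ is bounded on every sublevel set of $V_e$.

Let $\hat v_i$ be the last velocity broadcast by agent $i$, and let $\hat w_e=\hat v_i-\hat v_j$. The control law of \cite{acg} is
\begin{equation}\label{eq:law}
\mathbf F_i=-\alpha_i\sum_{j\in\mathcal N_i}\nabla_{q_i}V_{ij}(\|q_i-q_j\|)-\beta_i\sum_{j\in\mathcal N_i}(\hat v_i-\hat v_j),
\end{equation}
with $\alpha_i,\beta_i>0$. The gains are \textit{proportional} if $\beta_i=\kappa\alpha_i$ for a common $\kappa>0$.

An \textit{event} is an instant at which some agent broadcasts. We denote the events by $0=t_1<t_2<\cdots$, and their number in $[0,t]$ by $N(t)$. \textit{Zeno behaviour} means that they accumulate at a finite time. The problem is to choose the events so that the agents flock and $N(t)$ is as small as possible.

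\begin{rem}
Theorem 1 of \cite{acg} is stated for arbitrary positive gains, but the symmetrization of the double sum in its proof requires neighbouring gains to coincide. Proportional gains include that case. We make no convergence claim for other gains, while our lower bounds hold for all positive gains. All our results concern the law \eqref{eq:law}. Controllers that avoid velocity messages by feeding back filtered or differentiated relative measurements continuously \cite{su,song} form a different class.
\end{rem}

\section{Controller design}\label{sec:design}

While nobody broadcasts, the velocity coupling on edge $e$ is a constant force. Its work is proportional to $\hat w_e^\top\Delta z_e$, where $\Delta z_e$ is the net relative displacement, however long the silence lasts. We therefore sample quickly until all the $\hat w_e$ are very small, and then stay silent until there is enough relative motion to dissipate a definite amount of energy.

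Choose $\sigma\in(0,1]$ and a continuous nonincreasing \textit{tolerance} $a:[0,\infty)\to(0,1]$. Put $\lambda_k=1+\ln k$ and
\[
h_k=\frac{1}{k^{1/3}\lambda_k^{2}},\quad
\delta_k=\frac{\sigma}{k^{1/3}},\quad
\epsilon_n=\frac{\sigma}{n\lambda_n^{3}},\quad
\theta(t)=\frac{a(t)}{1+t}.
\]
We set $z_e(t)=z_e(0)$ for $t<0$.

An agent that receives a broadcast answers at once with its own, unless it has already broadcast at that instant. Thus every agent broadcasts exactly once per event. Corollary~\ref{cor:pair} gives a variant in which answers do not propagate.

If $t_{k+1}\geq t_k+h_k$, we call $[t_k+h_k,t_{k+1}]$ a \textit{pause}. A pause may be a single point, or a half-line if $t_k$ is the last event. Suppose that $n-1$ pauses have ended by time $t_k$. Then $t_{k+1}$ is the first time $t>t_k$ at which one of the following holds for some agent $i$ and some edge $e$ incident to $i$.
\begin{enumerate}
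\item[(T1)] $t<t_k+h_k$ and $\|\dot q_i(t)-\dot q_i(t_k)\|\geq\delta_k$.
\item[(T2)] $t=t_k+h_k/2$ and $\|w_e(t_k)\|>\epsilon_n$.
\item[(T3)] $t\geq r_n:=t_k+h_k$, and at least one of the inequalities
\begin{subequations}
\begin{align}
\|z_e(t)-z_e(t-\theta(t))\|&\geq a(t)\theta(t),\label{eq:Ta}\\
\|z_e(t)-z_e(r_n)\|&\geq\lambda_n,\label{eq:Tb}\\
a(t)&\leq a(r_n)/2\label{eq:Tc}
\end{align}
\end{subequations}
is satisfied.
\end{enumerate}
Each agent reads $k$ and $n$ from its own broadcast times, and evaluates these tests from its measurements and the samples it has received. It needs no model parameter and no global property of the graph.

Define the energy
\[
E=\sum_{i\in\mathcal N}\frac{1}{2\alpha_i}\dot q_i^\top\mathbf M_i\dot q_i+\sum_{e\in\mathcal E}V_e(\|z_e\|),
\]
and let $a_\infty=\lim_{t\to\infty}a(t)$ and $\Lambda(t)=1+\ln(1/a(t))$.

\begin{thm}\label{thm:main}
Consider \eqref{eq:EL} and \eqref{eq:law} under (P1)--(P3), (A1)--(A2) and (V1)--(V2), with proportional gains and the trigger (T1)--(T3). Let $\bar E\geq E(0)+6\sigma\kappa|\mathcal E|$.
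\begin{enumerate}
\item[(i)] The solution exists for all $t\geq0$, there is no Zeno behaviour, and $E(t)\leq\bar E$. In particular, the velocities are bounded and the distances between neighbours are bounded away from zero.
\item[(ii)] On every edge, $\limsup_{t\to\infty}\|w_e(t)\|\leq a_\infty$ and
\[
\int_{\{t:\,\|w_e(t)\|>2a(t)\}}\|w_e(t)\|^2\,dt\leq C .
\]
If $a_\infty=0$, then $w_e\to0$ and $\hat w_e\to0$.
\item[(iii)] Suppose that $\liminf_{r\to\infty}V_e(r)>\bar E$ on every edge, which always holds for radially unbounded potentials. Then all inter-agent distances are bounded, and
\begin{align}
N(t)&\leq C\,a(t)^{-9}\Lambda(t)^{12},\label{eq:count}\\
t_{k+1}-t_k&\geq C^{-1}a(t_k)^{3}\Lambda(t_k)^{-6}.\label{eq:gap}
\end{align}
\end{enumerate}
The constant $C$ depends only on the graph, the gains, the potentials, $\sigma$, $\underline m$, $\overline m$, $\zeta$ and $\bar E$. It does not depend on $a(\cdot)$.
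\end{thm}

\textit{Proof:} Throughout, $C$ denotes constants of the stated kind.

\textit{Step 1: energy balance.} Let $\mathcal A$ be the set of times that belong to no pause. By (P2) and $\beta_i=\kappa\alpha_i$,
\[
\dot E=-\kappa\sum_{e\in\mathcal E}\hat w_e^\top w_e .
\]
The set $\mathcal A\cap[t_k,t_{k+1})$ has length at most $h_k$. On it, (T1) gives $\|\hat w_e-w_e\|\leq2\delta_k$, and hence
\begin{align*}
-\hat w_e^\top w_e&=\tfrac12\big(\|\hat w_e-w_e\|^2-\|w_e\|^2-\|\hat w_e\|^2\big)\\
&\leq2\delta_k^2-\tfrac12\big(\|w_e\|^2+\|\hat w_e\|^2\big).
\end{align*}
The $n$th pause starts only if (T2) did not fire, so the value held during it satisfies $\|\hat w_e\|\leq\epsilon_n$. By \eqref{eq:Tb}, for $t$ in that pause,
\[
\Big|\int_{r_n}^t\hat w_e^\top w_e\Big|\leq\epsilon_n\|z_e(t)-z_e(r_n)\|\leq\epsilon_n\lambda_n .
\]
Since $\sum_k(k\lambda_k^2)^{-1}\leq2$, we have $2\sum_k\delta_k^2h_k+\sum_n\epsilon_n\lambda_n\leq6\sigma$. Therefore, as long as the solution exists,
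\begin{equation}\label{eq:energy}
E(t)+\frac\kappa2\sum_{e\in\mathcal E}\int_{\mathcal A\cap[0,t]}\big(\|w_e\|^2+\|\hat w_e\|^2\big)\leq\bar E .
\end{equation}

\textit{Step 2: proof of (i).} By \eqref{eq:energy}, (P1), (V1) and (V2), the velocities, their samples and the potential forces are bounded, and each $\|z_e\|$ is bounded away from zero. By (P1) and (P3), there is a constant $A\geq1$, depending on the same data as $C$, such that $\|\ddot q_i\|\leq A/2$. Thus each $w_e$ is $A$-Lipschitz, and
\begin{equation}\label{eq:hk}
t_{k+1}-t_k\geq\min\Big\{\frac{h_k}2,\frac{2\delta_k}A\Big\}\geq\frac{\sigma h_k}{2A}.
\end{equation}
As $\sum_kh_k=\infty$, the events do not accumulate. On bounded time intervals the state stays in a compact subset of the domain of the equations, so the solution exists for all $t\geq0$.

\textit{Step 3: proof of (ii).} For $t\geq T_0:=2A$,
\begin{equation}\label{eq:quot}
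\Big\|w_e(t)-\frac{z_e(t)-z_e(t-\theta(t))}{\theta(t)}\Big\|\leq A\theta(t)\leq\frac{a(t)}2 .
\end{equation}
In the interior of a pause \eqref{eq:Ta} fails. Hence almost every $t\geq T_0$ with $\|w_e(t)\|\geq a(t)+A\theta(t)$ lies in $\mathcal A$. The integral bound follows from \eqref{eq:energy} and the bound on the velocities over $[0,T_0]$.

Suppose that $\|w_e(t)\|\geq a_\infty+2\eta$ for some $\eta>0$ and arbitrarily large $t$. For such $t$ we have $\|w_e\|\geq a_\infty+\eta$ on $[t,t+\eta/A]$. If $t$ is large, this interval lies in $\mathcal A$ up to a null set, and it contributes at least $\eta^3/A$ to the integral in \eqref{eq:energy}. There are infinitely many disjoint such intervals, a contradiction.

If $a_\infty=0$, then \eqref{eq:Tc} forces every pause to end. There are then infinitely many events, so $w_e\to0$ implies $\hat w_e\to0$.

\textit{Step 4: number of pauses.} Under the hypothesis of (iii), the inequality $V_e\leq\bar E$ gives $\|z_e\|\leq D$ for a constant $D$. All distances are then bounded, because the graph is connected. Fix $T\geq0$ and abbreviate $a=a(T)$ and $\Lambda=\Lambda(T)$. Let $P$ be the number of pauses that end in $[0,T]$. We claim that
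\begin{equation}\label{eq:P}
P\leq Ca^{-3}.
\end{equation}

We first set aside four groups of pauses. By \eqref{eq:hk}, at most $C$ pauses end before $T_0$. At most $e^{2D}$ end by \eqref{eq:Tb}, since this requires $\lambda_n\leq2D$. At most $\log_2(1/a)$ end by \eqref{eq:Tc}. At most $4/a$ have index $n\leq4/a$.

Any other pause has index $n>4/a$ and ends by \eqref{eq:Ta}, on some edge $e$, at an event $t_k\in[T_0,T]$. By \eqref{eq:quot}, $\|w_e(t_k)\|\geq a/2$. On $I=[t_k,t_k+a/(4A)]$ we therefore have
\[
\|w_e\|\geq a/4>\epsilon_m\quad\text{for all }m\geq n .
\]
By (T2), every event $t_l\in I$ is followed by another within time $h_l/2$, so no new pause begins in $I$. The intervals $I$ of different pauses are thus disjoint, and their interiors lie in $\mathcal A$. Each contributes at least $a^3/(64A)$ to the integrals in \eqref{eq:energy}. This proves \eqref{eq:P}.

\textit{Step 5: number of events.} Since $h_k/\delta_k\to0$, there is a constant $k_0$ such that $Ah_k/2<\delta_k$ for $k\geq k_0$. For these $k$, (T1) cannot fire. Let $K=N(T)$. If $k_0\leq k<K$ and $t_{k+1}<t_k+h_k$, then $t_{k+1}$ is due to (T2). In that case $(t_k,t_{k+1})\subset\mathcal A$ has length at least $h_K/2$, and $\|\hat w_e\|>\epsilon_{P+1}$ there on some edge. By \eqref{eq:energy} and \eqref{eq:P},
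\[
K\leq k_0+P+\frac{C}{h_K\epsilon_{P+1}^2}\leq CK^{1/3}\lambda_K^2\,a^{-6}\Lambda^6 .
\]
Using $\lambda_K^2\leq CK^{1/3}$, we first get $K\leq Ca^{-18}\Lambda^{18}$, and so $\lambda_K\leq C\Lambda$. Substituting back gives $K^{2/3}\leq Ca^{-6}\Lambda^8$, which is \eqref{eq:count}. Finally, \eqref{eq:gap} follows from \eqref{eq:hk} and \eqref{eq:count}, because $k=N(t_k)$.\hfill$\square$

The next result records two choices of the tolerance.

\begin{cor}\label{cor:sparse}
Assume the hypotheses of Theorem~\ref{thm:main}(iii).
\begin{enumerate}
\item[(a)] If $a$ is constant, then $\limsup_{t\to\infty}\|w_e\|\leq a$ on every edge, and the total number of events is at most $Ca^{-9}(1+\ln(1/a))^{12}$.
\item[(b)] Let $g:[0,\infty)\to[1,\infty)$ be continuous, nondecreasing and unbounded, and take $a=g^{-1/10}$. Then $\dot q_i-\dot q_j\to0$ for all $i,j$, while $N(t)/g(t)\to0$ and $g(t_k)(t_{k+1}-t_k)\to\infty$.
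\end{enumerate}
\end{cor}

\textit{Proof:} Insert the tolerance in Theorem~\ref{thm:main}(ii)--(iii). For (b), use also that the graph is connected.\hfill$\square$

Events need not be shared by the whole network. In the \textit{pairwise variant}, each edge has its own events, as in \cite{depersis}, and its own counters $k,n$. Its two agents run (T1)--(T3) for that edge alone and exchange velocities only with each other. The difference $\hat v_i-\hat v_j$ in \eqref{eq:law} is the one obtained at the last event of $\{i,j\}$.

\begin{cor}\label{cor:pair}
Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse} hold for the pairwise variant, with $t_k$ and $N(t)$ referring to the events of any given edge.
\end{cor}

\textit{Proof:} The estimates of Step 1 were made edge by edge. They give \eqref{eq:energy} with a separate set $\mathcal A_e$ for each edge, and hence the acceleration bound of Step 2. The rest of the proof applies to each edge separately.\hfill$\square$

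\section{Limits of event-triggered flocking}\label{sec:limits}

A \textit{model-free rule} is a deterministic procedure that produces an increasing sequence of events, deciding which agents broadcast at time $t$ from the positions and velocities of all agents on $[0,t]$. It may be centralized, may use memory and clocks, and may let agents broadcast at different times. It may know the graph, the gains, the potentials and the constants in (P1) and (P3), but not the functions $\mathbf M_i$. The trigger of Theorem~\ref{thm:main} is such a rule.

In this section $d\geq2$, the control law is \eqref{eq:law}, and the graph, the potentials and the positive gains are arbitrary but fixed. Write $q_i=(p_i,x_i)\in\R^{d-1}\times\R$. We fix distinct points $p_i^*$ and the initial state
\begin{equation}\label{eq:init}
q_i(0)=(p_i^*,0),\qquad\dot q_i(0)=(0,1).
\end{equation}
The graph, gains, potentials and points $p_i^*$ are called the \textit{data}. The total variation of a function is denoted by $\Var$.

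\subsection{Realizing a motion by a plant}

As the flock advances in the $x$ direction, it meets values of $\mathbf M_i$ that the rule has not seen. An adversary can use them to move agent 1 sideways in reaction to the broadcasts.

A \textit{strategy} builds a smooth curve $c:\R\to\R^{d-1}$, with $c=0$ for $t\leq0$, out of \textit{blocks}. The blocks occupy consecutive intervals $(\tau,\tau']$ that do not accumulate. Each is chosen at its start $\tau$ from the broadcast times of agent 1 in $[0,\tau]$. A block is \textit{hit} if agent 1 broadcasts during it. Let $y(t)$ be the value of $\dot c$ at the supremum of the broadcast times of agent 1 in $[0,t]$, and let
\[
J(t)=\int_0^ty^\top\dot c .
\]
Up to a constant factor, $J$ is the energy that the held samples extract from the motion $c$.

\begin{lem}\label{lem:real}
There is $\rho\in(0,1]$, depending only on the data, with the following property. Suppose that, whatever the broadcast times, a strategy keeps $c^{(3)}$ and $c^{(4)}$ bounded and ensures
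\begin{equation}\label{eq:adm}
\|c\|,\|\dot c\|,|J|\leq\rho,\qquad\|\ddot c\|\leq A_0,\qquad\Var y\leq B
\end{equation}
for constants $A_0,B$. Then for every model-free rule there is a plant on which either Zeno behaviour occurs, or the solution from \eqref{eq:init} exists for all $t\geq0$ and
\begin{equation}\label{eq:follow}
\dot q_1(t)-\dot q_j(t)-(\dot c(t),0)\to0,\qquad j\neq1 .
\end{equation}
Here $c$ is the response of the strategy to the actual broadcasts. The plant satisfies (P1)--(P4) with $\underline m=1/2$, $\overline m=3/2$ and a constant $\zeta$ that depends only on $A_0$ and the data.
\end{lem}

\textit{Proof:} We construct the trajectories first and the plant afterwards. Constants $C$ depend only on the data.

\textit{Step 1: trajectories.} Fix a smooth function $\phi$ on $[0,\infty)$ with $\phi(r)=r$ near $0$ and $\phi(r)=0$ for $r\geq1$. For a small $\varepsilon>0$, set $x_i(t)=t$ and
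\begin{align*}
p_1&=p_1^*+\xi_1+c,\qquad p_i=p_i^*+\xi_i\quad(i\neq1),\\
\xi_i(t)&=\varepsilon^2\int_0^1\phi(r)u_i(t-\varepsilon r)\,dr .
\end{align*}
Here $(u_i,0)=-\beta_i\sum_{j\in\mathcal N_i}(\hat v_i-\hat v_j)$ is computed from these same trajectories, and $u_i=0$ for $t\leq0$. The definition is recursive. After each event we continue the trajectories with the samples held, and the rule determines the next event. Differentiation gives
\begin{align}
\dot\xi_i(t)&=\varepsilon\int_0^1\phi'(r)u_i(t-\varepsilon r)\,dr,\label{eq:xi1}\\
\ddot\xi_i(t)&=u_i(t)+\int_0^1\phi''(r)u_i(t-\varepsilon r)\,dr.\label{eq:xi2}
\end{align}

Let $u$ be the stacked vector of the $u_i$. Sampling increases neither the supremum nor the variation of a signal. Hence, on any interval $[0,t]$ with finitely many events,
\[
\sup\|u\|\leq C\rho+C\varepsilon\sup\|u\|,\quad\Var u\leq CB+C\varepsilon\Var u .
\]
For $\varepsilon$ small enough in terms of $\rho$, $B$ and the data, it follows that
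\begin{equation}\label{eq:small}
\|u\|\leq C\rho,\quad\Var u\leq CB,\quad\Var\xi_i+\Var\dot\xi_i\leq\rho .
\end{equation}
If the events accumulate at a finite time, the samples have limits there, and we continue with the samples frozen at these limits. In either case the trajectories are defined on $\R$ and \eqref{eq:small} holds globally.

\textit{Step 2: the missing force.} We have $\|p_i-p_i^*\|\leq2\rho$. For small $\rho$ the distances therefore stay in a fixed compact subset of $(0,\infty)$. Let $(f_i,0)$ be the potential term of \eqref{eq:law} along the trajectories, and put
\[
b_i=\ddot p_i-u_i-f_i,\qquad m_i(t)=1-2\int_0^tb_i^\top\dot p_i .
\]
Extended by zero, $\phi''$ is smooth and compactly supported. By \eqref{eq:xi2}, $\ddot\xi_i-u_i$ is thus smooth with bounded derivatives. Since $\dot p_i$, $\ddot p_i$, $c^{(3)}$ and $c^{(4)}$ are bounded, both $b_i$ and $\dot b_i$ are bounded and Lipschitz. Moreover $\|b_i\|\leq A_0+C$.

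We claim that $|m_i-1|\leq C\rho$. Indeed,
\[
\int_0^tb_i^\top\dot p_i=\tfrac12\|\dot p_i(t)\|^2-\int_0^t(u_i+f_i)^\top\dot p_i .
\]
By \eqref{eq:small}, the first term and all integrals against $\dot\xi_i$ are $O(\rho)$. Only $\int f_1^\top\dot c$ and $\int u_1^\top\dot c$ remain. In the former, substitute $\dot c=(\dot p_1-\dot p_j)-(\dot\xi_1-\dot\xi_j)$ in the term of neighbour $j$. This gives a multiple of an increment of $V_{1j}$ and an integral against $\dot\xi_1-\dot\xi_j$, both $O(\rho)$. In the latter, write $u_1=-\beta_1|\mathcal N_1|y+\tilde u$. The function $\tilde u$ is a linear combination of samples of the $\dot\xi_j$, so $\tilde u(0)=0$ and $\Var\tilde u\leq C\rho$. The part with $y$ is a multiple of $J$, and the part with $\tilde u$ is $O(\rho)$ after integration by parts. This proves the claim. We fix $\rho$ so that $|m_i-1|\leq1/4$.

\textit{Step 3: the plant.} Let $\mathbf M_i(p,x)=\operatorname{diag}(I_{d-1},\mu_i(p,x))$, where
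\[
\mu_i(p,x)=m_i(x)+2\ell\,b_i(x)^\top\sin\Big(\frac{p-p_i(x)}{\ell}\Big)
\]
and the sine acts componentwise. Choose $\ell>0$ with $2\ell\sqrt d\,(\sup\|b_i\|+\sup\|\dot b_i\|)\leq1/4$ for all $i$. Then $1/2\leq\mu_i\leq3/2$, and $\nabla\mu_i$ is globally Lipschitz and bounded in terms of $A_0$ and the data. This gives (P1)--(P4) with the stated constants.

For this plant, the equations \eqref{eq:EL} read
\[
\ddot p_i-\tfrac12\dot x_i^2\nabla_p\mu_i=\mathbf F_i^p,\qquad
\tfrac{d}{dt}(\mu_i\dot x_i)-\tfrac12\dot x_i^2\partial_x\mu_i=\mathbf F_i^x .
\]
Along $(p_i(t),t)$ we have $\mu_i=m_i$, $\nabla_p\mu_i=2b_i$ and
\[
\partial_x\mu_i=\dot m_i-2b_i^\top\dot p_i=2\dot m_i .
\]
Both equations therefore hold with $\mathbf F_i=(u_i+f_i,0)$, which is \eqref{eq:law}. Solutions between events are unique, and the rule uses only the past. By induction on the events, the closed loop reproduces the constructed trajectories and events, up to their accumulation time if there is one.

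Finally, $u_i$ converges because its variation is finite. Since $\int_0^1\phi'=0$, \eqref{eq:xi1} gives $\dot\xi_i\to0$, and \eqref{eq:follow} follows.\hfill$\square$

\subsection{Inter-event times}

The lower bound on the inter-event times in Corollary~\ref{cor:sparse}(b) can decay arbitrarily slowly. The next result shows that it cannot be replaced by a constant, even one that depends on the plant. It excludes an average dwell time as well.

\begin{thm}\label{thm:burst}
Let $d\geq2$. For every model-free rule there is a plant satisfying (P1)--(P4) on which, from the initial state \eqref{eq:init}, at least one of the following occurs:
\begin{enumerate}
\item[(a)] Zeno behaviour;
\item[(b)] $\dot q_1-\dot q_j$ does not tend to zero, for any $j\neq1$;
\item[(c)] for every $K\in\mathbb N$ and $\tau>0$, agent 1 broadcasts at least $K$ times in some interval of length $\tau$.
\end{enumerate}
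\end{thm}

\textit{Proof:} Fix a nonzero smooth $\Psi:\R\to\R^{d-1}$ supported in $(0,1)$. The \textit{pulse of index $n$} is the block of duration $1/n$ on which $c=\rho_0n^{-4}\Psi(nr)$, where $r$ is the time since the block began.

The strategy keeps slots numbered $0,1,2,\dots$, which are initially empty. Before each pulse, let $l$ be the number of consecutive hit pulses immediately preceding it. If slot $l$ is empty, the smallest index not yet used is placed in it. The pulse whose index is in slot $l$ is then played. If it is hit, the slot is emptied.

The $k$th pulse has index at most $k$, so the blocks do not accumulate. Each index is hit at most once. Now $y$ samples the function that equals $\dot c$ on hit pulses and zero elsewhere, so $\Var y\leq C\rho_0\sum_nn^{-3}$. A completed pulse that is not hit leaves $J$ unchanged, so $|J|\leq C\rho_0^2(1+\sum_nn^{-4})$. The curve $c$ and its first four derivatives are bounded by $C\rho_0$. Hence Lemma~\ref{lem:real} applies for small $\rho_0$.

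Take the resulting plant, and suppose that (a) and (b) fail. By \eqref{eq:follow}, $\dot c\to0$. Each index is then played only finitely often, and the durations of the pulses tend to zero. To prove (c), it suffices to find runs of $K$ consecutive hits at arbitrarily late times.

This is clear if all late pulses are hit. Otherwise slot $0$ is used infinitely often. If slot $l$ is used infinitely often, it is hit infinitely often, since otherwise one index would be played infinitely often. Then slot $l+1$ is used infinitely often. By induction, slot $K$ is used infinitely often, and each use follows $K$ consecutive hits.\hfill$\square$

\subsection{Number of broadcasts}

The exponent $9$ has the following origin. Damping a relative motion of speed $a$ removes energy of order $a^3$. A sample of size $\omega$, held over a displacement of order one, can return energy of order $\omega$. To make progress, a rule must therefore also act on motions of speed $\omega\approx a^3$, and there each broadcast removes only $\omega^3\approx a^9$.

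\begin{thm}\label{thm:lower}
Let $d\geq3$. There are $\zeta,\gamma,a_0>0$, depending only on the data, with the following property. For every $a\in(0,a_0]$ and every model-free rule, there is a plant satisfying (P1)--(P4) with constants $1/2$, $3/2$ and $\zeta$ on which, from the initial state \eqref{eq:init}, at least one of the following occurs:
\begin{enumerate}
\item[(a)] Zeno behaviour;
\item[(b)] $\|\dot q_1-\dot q_j\|\to2a$ for all $j\neq1$;
\item[(c)] agent 1 broadcasts more than $\gamma a^{-9}$ times.
\end{enumerate}
\end{thm}

\textit{Proof:} The curve $c$ will lie in a plane of $\R^{d-1}$, which we identify with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. In this proof $C$ and $C_1$ are absolute constants.

\textit{Step 1: the strategy.} Fix a smooth $\Phi:[0,1]\to\mathbb C$, equal to $1$ near both ends, such that
\[
|\Phi|=1,\qquad\operatorname{Re}\Phi\geq-\tfrac12,\qquad\int_0^1\Phi=0 .
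\]
To obtain it, take a smooth $\varphi$ supported in $(0,1)$ with $\varphi(1-r)=-\varphi(r)$ and $|\varphi|\leq2\pi/3$, with equality on a set of measure greater than $2/3$. Then $\int_0^1\cos\varphi<0$, so $\Phi=e^{\mathrm i\vartheta\varphi}$ works for some $\vartheta\in(0,1)$. Fix also a smooth $\psi$ supported in $(0,1)$ with $0\leq\psi\leq1/16$ and $\eta:=\int_0^1\psi>0$.

With $\rho$ from Lemma~\ref{lem:real} and $C_1$ specified in Step 3, put
\[
\nu=2a,\quad R=\frac{\rho}{20},\quad\omega=\frac{8C_1\nu^3}{\eta R},\quad L=\Big\lceil\frac R{\omega^2}\Big\rceil,\quad H_0=\frac{\rho}{6\omega^3}.
\]
Thus $H_0=\gamma a^{-9}$ with $\gamma$ independent of $a$. We take $a_0$ so small that $\omega\leq\nu$ and $\omega^2\leq R$.

The strategy runs in cycles. At the start of a cycle, let $o$ be the value of $c$, choose $\varsigma\in\{-1,1\}$ with $\varsigma J=|J|$, and choose a unit vector $\chi$ with $o=\varsigma|o|\chi$. The cycle has four stages. As before, $r$ is the time within a block.
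\begin{enumerate}
\item[(S1)] A block of duration $\nu$ brings the velocity to $\nu\chi$. Its displacement is opposite to that of (S3).
\item[(S2)] \textit{Large loops} $\dot c=\nu\chi\Phi(r/\nu)$, each of duration $\nu$, are played until one of them has been hit.
\item[(S3)] A block of duration $\nu$ lowers the speed monotonically from $\nu$ to $\omega$, keeping the direction $\chi$.
\item[(S4)] While $\varsigma J>0$, and at most $L$ times, a \textit{small loop} of duration $\omega$ is played:
\[
\dot c=\omega\big[\chi\Phi(r/\omega)+\psi(r/\omega)G\big],\quad G=-\varsigma\Big(\chi+\frac y{|y|}\Big).
\]
Here $J$ and $y$ are evaluated at the start of the loop.
\end{enumerate}
Once more than $H_0$ blocks have been hit, the strategy \textit{stops}: one further block of duration $\nu$ brings the velocity to zero, and $c$ then stays constant.

The changes of velocity use a fixed smooth step profile. In (S1) we add to the velocity the function $\psi(r/\nu)$ times a vector of size $O(\nu)$, chosen to give the required displacement. Every block has constant velocity near its ends, so $c$ is smooth. We have $|\dot c|\leq C\nu$ and $|\ddot c|\leq C$, and $c^{(3)},c^{(4)}$ are bounded for fixed $a$. Each hit block adds at most $C\nu$ to the variation of $y$, so $\Var y\leq C\nu(H_0+3)$. To verify \eqref{eq:adm}, it remains to bound $c$ and $J$.

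\textit{Step 2: bound on $c$.} Since $|\psi G|\leq1/8$, every velocity $v$ that occurs in (S2)--(S4) satisfies $|v|\geq\omega/2$ and $\langle\chi,v\rangle\geq-\frac34|v|$. Because of the hit in (S2), the same is true of $y$ throughout (S4). Hence $G$ is well defined, and
\begin{equation}\label{eq:G}
\langle G,o\rangle\leq-\frac{|o|}4,\qquad\varsigma\langle G,y\rangle\leq-\frac{|y|}4\leq-\frac\omega8 .
\end{equation}
Stages (S1)--(S3) have zero total displacement, and a small loop has displacement $\eta\omega^2G$. After $l\leq L$ small loops, put $S=\eta\omega^2l$, so that $S\leq R$. Then $|c-o|\leq2S$ and, by \eqref{eq:G},
\[
|c|^2\leq|o|^2-\tfrac12S|o|+4S^2 .
\]
So $|c|\leq|o|$ if $|o|\geq8R$, and $|c|\leq10R$ otherwise. By induction on the cycles, $|c|\leq10R+C\nu^2$ at all times. This is at most $\rho$ for small $a_0$.

\textit{Step 3: bound on $J$.} During any block, $J$ moves by at most $C\nu^3$. A large loop that is not hit has no net effect on $J$. Choose $C_1$ so that (S1), the hit large loop, (S3) and the first hit small loop of a cycle together move $J$ by at most $C_1\nu^3$. In any later small loop of the cycle $|y|,|\dot c|\leq9\omega/8$, so $J$ moves by at most $2\omega^3$. By \eqref{eq:G}, a small loop that is not hit lowers $\varsigma J$ by at least $\eta\omega^3/8$.

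Let $J_0$ be the value of $J$ at the start of a cycle, and let $H$ be the number of its small loops hit so far. Throughout the cycle,
\[
-C\nu^3\leq\varsigma J\leq|J_0|+C\nu^3+2\omega^3H .
\]
If the cycle ends with $\varsigma J\leq0$, then $|J|\leq C\nu^3$ at its end. Otherwise all $L$ small loops were played, and at its end
\begin{align*}
|J|=\varsigma J&\leq|J_0|+C_1\nu^3+2\omega^3H-(L-H)\eta\omega^3/8\\
&\leq|J_0|+3\omega^3H,
\end{align*}
because $L\eta\omega^3/8\geq C_1\nu^3$. At most $H_0+1$ blocks are hit before the strategy stops. Summing over the cycles, we obtain at all times
\[
|J|\leq C\nu^3+3\omega^3(H_0+1)\leq C\nu^3+\rho/2 .
\]
This is at most $\rho$ for small $a_0$.

\textit{Step 4: conclusion.} Lemma~\ref{lem:real} applies with an absolute constant $A_0$, so $\zeta$ does not depend on $a$. Suppose that (a) and (c) fail on the resulting plant. Then at most $H_0$ blocks are hit, and the strategy never stops. Each completed cycle contains a hit, so the strategy eventually remains in (S2) forever. There $|\dot c|=2a$, and \eqref{eq:follow} gives (b).\hfill$\square$

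\begin{rem}
Let $d\geq3$, and let the gains be proportional and the potentials radially unbounded. The constant in Corollary~\ref{cor:sparse}(a) is uniform over the plants with the bounds of Theorem~\ref{thm:lower}, started at \eqref{eq:init}. On this class, consider the Zeno-free model-free rules that guarantee $\limsup_{t\to\infty}\|w_e\|\leq a$ on every edge. For small $a$, the best worst-case number of broadcasts of an agent lies between $\gamma a^{-9}$ and $Ca^{-9}\ln^{12}(1/a)$.
\end{rem}

\section{Example}\label{sec:example}

We illustrate the guarantees analytically. Consider $50$ agents satisfying (P1)--(P3) in $\R^3$, on any connected graph, with $\alpha_i=1$, $\beta_i=10$ and
\[
V_e(r)=20\big(r-d_e-d_e\ln(r/d_e)\big),\qquad d_e=0.5 .
\]
This is the repulsive branch of the potential in the example of \cite{acg}, extended to all $r>0$. It has a unique minimum at $d_e$, has a bounded derivative at infinity, and is radially unbounded. All of Theorem~\ref{thm:main} therefore applies from every initial state in which neighbours are at distinct positions.

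With $a(t)=(1+t)^{-1/18}$, the velocities align exactly, and each agent broadcasts $O(t^{1/2}\ln^{12}t)$ times up to time $t$. With $a(t)=(\ln(e+t))^{-1/10}$, they still align exactly, and the count drops to $o(\ln t)$. The price is a more slowly shrinking tolerance in Theorem~\ref{thm:main}(ii). By Theorem~\ref{thm:burst}, no fixed sampling period, however short, guarantees exact alignment for all such agents.

\section{Conclusions}

For Lagrangian agents with proportional gains and radially unbounded potentials, the control law \eqref{eq:law} achieves exact flocking with an arbitrarily slowly growing number of broadcasts, and any fixed accuracy with finitely many. Among deterministic model-free rules, the dependence on the accuracy is worst-case optimal up to logarithmic factors for $d\geq3$, and exact alignment forces arbitrarily dense bursts on some plant for $d\geq2$. Our constants are conservative, and we have not tried to optimize the logarithmic factor. The lower bounds use position-dependent inertia and do not cover constant inertia matrices or randomized rules. These cases, the optimal exponent for $d\leq2$, and transmission delays are left open.

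\end{document}
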